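\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\\[2mm]}

\title{A Fourth Moment Proof of Xavier and He's Initialization\\ for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen's finite-width justification of Xavier/He's initialization is derived from three moments of a rectified Gaussian, H\"older's inequality and a sign flip.
\end{abstract}

\section{Introduction}
Take a ReLU network with widths $n_0,\ldots,n_L$, where $n_L=1$, and fix an input $x\in\RR^{n_0}\setminus\{0\}$.
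The weight matrices $W_l\in\RR^{n_{l-1}\times n_l}$ are independent, and $W_l$ has i.i.d.\ $\mathcal{N}(0,\beta_l^2)$ entries with $\beta_l>0$.
With $\sigma(t)=\max(0,t)$ acting entrywise, the network computes
\begin{align}
    f_0=x,\qquad g_l=W_l^Tf_{l-1},\quad f_l=\sigma(g_l)\quad (l\in[L-1]),\qquad f_L=W_L^Tf_{L-1}.
\end{align}
For a hidden neuron $p\in[n_k]$, $k\in[L-1]$, let $\delta_{k,p}=\partial f_L/\partial g_{k,p}$, evaluated by the chain rule.
A whole layer can vanish with positive probability, so this requires a value for $\sigma'(0)$.
We take $\sigma'(0)=1/\sqrt2$, which gives
\begin{align}\label{eq:gate}
    \sigma'(t)^2+\sigma'(-t)^2=1\qquad\text{for all }t\in\RR.
\end{align}
The proof in \cite{nguyen} uses \eqref{eq:gate} implicitly.
The remarks at the end cover every other value of $\sigma'(0)$ and show that this choice is forced.
Finally, put
\begin{align}\label{eq:Sk}
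    c_l=\frac{n_l\beta_l^2}{2},\qquad
    S_k=\frac{\beta_k\norm{x}_2}{\sqrt{2\pi}}\prod_{l=1}^{k-1}\sqrt{c_l}.
\end{align}

The schemes of \cite{glorot,he} choose $\beta_k$ so that one of two quantities does not change with $k$:
\begin{enumerate}
    \item the variance of the activation $f_{k,p}$, which suggests $\beta_k^2=2/n_{k-1}$;
    \item the variance of the derivative $\delta_{k,p}$, which suggests $\beta_k^2=2/n_k$.
\end{enumerate}
Nguyen \cite{nguyen} proved both rules at finite width.
The difficulty is that $f_{k,p}$ is not centered, so its variance involves $\E\norm{f_{k-1}}_2$.
He computes this mean by integrating over orthants, bounds the resulting Gamma ratios by Gautschi's inequality, and then estimates two binomial sums.
Hanin, Jeong and Rolnick \cite{hjr} find sharp asymptotics for the analogous mean of the Jacobian, from a product of chi-squared variables with binomial degrees of freedom.

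Here the mean is never computed, even for one layer.
Only the ratio $(\E\norm{f_{k-1}}_2)^2/\E\norm{f_{k-1}}_2^2$ matters, and H\"older's inequality bounds it for the whole network at once by even moments, which come from expanding a square.
The ingredients are known.
The second and fourth moments of $\norm{f_l}_2$ were studied in \cite{hr}, and the factor $1+5/n_l$ below is the one in the kurtosis formula of \cite{noci}.
The use of H\"older's inequality goes back to Littlewood \cite{littlewood}, and is also known as the fourth moment method \cite{berger}.
Our contribution is to use them in place of the computation of the mean.
For the backward pass we keep the sign flip of \cite{nguyen} (see also \cite{hn}).

\section{Main Results}
We prove the main theorem of \cite{nguyen}, with an explicit constant in its width condition $\Omega(k/\log(1+\epsilon))$.
\begin{theorem}\label{thm:main}
    The network above has the following properties.
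    \begin{enumerate}
    \item Let $k\in[L-1]$ and $\epsilon\in(0,1)$. If $n_l\geq\frac{5k}{2\log(1+\epsilon)}$ for all $l\in[k-1]$, then
    \begin{align}\label{eq:main}
        \left(\pi-(1+\epsilon)^2\right)S_k^2\leq\var(f_{k,p})\leq\left(\pi-(1-\epsilon)^2\right)S_k^2.
    \end{align}
    For $2\leq k\leq L$, the equality $S_k=S_{k-1}$ is equivalent to $\beta_k^2=2/n_{k-1}$.
    \item For $2\leq k\leq L-1$, the equality $\var(\delta_{k,p})=\var(\delta_{k-1,p})$ is equivalent to $\beta_k^2=2/n_k$.
    \end{enumerate}
\end{theorem}
We start with the inequality that replaces the computation of the mean.
\begin{lemma}\label{lem:holder}
    If $R\geq0$ is a random variable with $0<\E R^4<\infty$, then
    $\displaystyle\frac{(\E R^2)^2}{\E R^4}\leq\frac{(\E R)^2}{\E R^2}\leq1.$
\end{lemma}
\begin{proof}
    H\"older's inequality gives $\E R^2=\E[R^{2/3}R^{4/3}]\leq(\E R)^{2/3}(\E R^4)^{1/3}$, and cubing gives the first bound.
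    The second says that $\var(R)\geq0$.
\end{proof}

The next two results hold for all widths, and each yields one part of Theorem \ref{thm:main}.
\begin{theorem}[Forward Pass]\label{thm:forward}
    For $k\in[L-1]$ and $p\in[n_k]$,
    \begin{align}
        \var(f_{k,p})=(\pi-\rho)S_k^2,\qquad\text{where}\qquad
        \prod_{l=1}^{k-1}\left(1+\frac{5}{n_l}\right)^{-1}\leq\rho\leq1.
    \end{align}
\end{theorem}
\begin{proof}
    Write $R_l=\norm{f_l}_2$ and let $Z\sim\mathcal{N}(0,1)$.
    Given $W_1,\ldots,W_{l-1}$, the entries of $f_l$ are independent copies of $\beta_lR_{l-1}\sigma(Z)$.
    The first, second and fourth moments of $\sigma(Z)$ are $1/\sqrt{2\pi}$, $1/2$ and $3/2$. Hence
    \begin{align}\label{eq:moments}
        \E R_l^2=c_l\,\E R_{l-1}^2,\qquad
        \E R_l^4=\left(\frac{3n_l}{2}+\frac{n_l(n_l-1)}{4}\right)\beta_l^4\,\E R_{l-1}^4
        =c_l^2\left(1+\frac{5}{n_l}\right)\E R_{l-1}^4.
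    \end{align}
    Put $R=R_{k-1}$ and $\rho=(\E R)^2/\E R^2$.
    As $R_0=\norm{x}_2$, the first recursion gives $S_k^2=\beta_k^2\,\E R^2/(2\pi)$, so
    \begin{align*}
        \var(f_{k,p})=\frac{\beta_k^2}{2}\,\E R^2-\frac{\beta_k^2}{2\pi}(\E R)^2=(\pi-\rho)S_k^2.
    \end{align*}
    By \eqref{eq:moments}, $\E R^4/(\E R^2)^2=\prod_{l<k}(1+5/n_l)$, and Lemma \ref{lem:holder} gives the bounds on $\rho$.
\end{proof}
Under the width condition of Theorem \ref{thm:main}, we get
\begin{align*}
    (1+\epsilon)^2\geq1\geq\rho\geq e^{-5\sum_{l<k}1/n_l}\geq(1+\epsilon)^{-2}\geq(1-\epsilon)^2,
\end{align*}
which is \eqref{eq:main}. Since $S_k^2/S_{k-1}^2=n_{k-1}\beta_k^2/2$ by \eqref{eq:Sk}, part 1 is proved.

\begin{theorem}[Backward Pass]\label{thm:backward}
    For $k\in[L-1]$ and $p\in[n_k]$, the derivative $\delta_{k,p}$ has mean $0$ and variance
    \begin{align}
        D_k=\frac{\beta_L^2}{2}\prod_{l=k+1}^{L-1}c_l.
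    \end{align}
    This remains true conditionally on $W_1,\ldots,W_{k-1}$.
\end{theorem}
\begin{proof}
    Fix $W_1,\ldots,W_{k-1}$, and let $v_l=\partial f_l/\partial g_{k,p}$.
    With $e_p$ the $p$-th unit vector and $w_{l,j}$ the $j$-th column of $W_l$, the chain rule reads
    \begin{align*}
        v_k=\sigma'(g_{k,p})\,e_p,\qquad
        v_{l,j}=\sigma'(\inner{w_{l,j},f_{l-1}})\inner{w_{l,j},v_{l-1}}\quad(k<l<L),\qquad
        \delta_{k,p}=W_L^Tv_{L-1}.
    \end{align*}
    The column $w_{l,j}$ is symmetric and independent of $(f_{l-1},v_{l-1})$.
    Averaging over $\pm w_{l,j}$ and using \eqref{eq:gate} therefore replaces the factor $\sigma'(\cdot)^2$ by $1/2$:
    \begin{align*}
        \E\norm{v_k}_2^2=\frac12,\qquad
        \E\norm{v_l}_2^2=\frac12\sum_{j=1}^{n_l}\E\inner{w_{l,j},v_{l-1}}^2=c_l\,\E\norm{v_{l-1}}_2^2.
    \end{align*}
    As $W_L$ is independent of $v_{L-1}$, we obtain $\E\delta_{k,p}=0$ and $\E\delta_{k,p}^2=\beta_L^2\,\E\norm{v_{L-1}}_2^2=D_k$.
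\end{proof}
Since $D_{k-1}/D_k=n_k\beta_k^2/2$, part 2 follows, and the proof of Theorem \ref{thm:main} is complete.

\paragraph{Remarks on the statement.}
Neither remark is used above.
\begin{enumerate}
    \item \emph{The output layer.}
    The proof of \eqref{eq:main} applies unchanged for $k=L$ to $\sigma(f_L)$, which is the quantity that the proof in \cite{nguyen} treats in that case.
    The linear output itself is centered and has variance $\beta_L^2\,\E R_{L-1}^2=2\pi S_L^2$.

    \item \emph{Other values $s=\sigma'(0)\in[0,1]$.}
    The event $A_k=\{f_{k-1}\neq0\}$ has probability $q_k=\prod_{l<k}(1-2^{-n_l})$.
    On $A_k$, almost surely, each $v_l$ with $k\leq l<L$ is unaffected by $s$ and vanishes whenever $f_l$ does.
    This follows by induction on $l$.
    If $f_{l-1}\neq0$, as is the case for $l=k$, then almost surely no entry of $g_l$ is zero, so $s$ is not used and $f_{l,j}=0$ forces $v_{l,j}=0$.
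    If $f_{l-1}=0$, then $v_{l-1}=0$ and so $v_l=0$.
    Off $A_k$, we have $g_k=\cdots=g_{L-1}=0$, so $\delta_{k,p}$ is proportional to $s^{L-k}$.
    The conditional form of Theorem \ref{thm:backward} now gives, for every $s$,
    \begin{align*}
        \var(\delta_{k,p}\mid A_k)=D_k,\qquad
        \var(\delta_{k,p})=\left(q_k+(1-q_k)(2s^2)^{L-k}\right)D_k.
    \end{align*}
    Thus part 2 holds under every convention if each $\delta_{k,p}$ is conditioned on its layer receiving a nonzero input.
    Without conditioning it holds only for $s=1/\sqrt2$, as the case $k=2$ shows, because $q_1=1>q_2$.
    For the common choice $s=0$, the exact criterion is $\beta_k^2=(2/n_k)(1-2^{-n_{k-1}})$.
\end{enumerate}

\end{document}
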